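# A Short Proof that Accuracy Shaping Maximizes Data Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy shaping discourages free-riding in federated learning by tying the quality of an agent's model to the amount of data the agent supplies. Karimireddy, Guo and Jordan (2022) state that, with known costs, this mechanism has a unique equilibrium and collects as much data as any feasible, individually rational mechanism. Their argument uses repeated applications of Kakutani's theorem and a comparison of best responses. We give a one-page proof that reads the equilibrium off the largest zero of one explicit function of one variable. It needs only the intermediate value theorem and concavity. The printed statement has an exception, partly noted by its authors, when no agent can afford to learn alone. We prove the statement in every instance in which it is true, and show what replaces it in the others.

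## 1 Introduction

A model trained on pooled data can be handed to every participant at no extra cost, which gives each participant a reason to let the others do the collecting. Karimireddy, Guo and Jordan [2022], henceforth KGJ, proposed a remedy that involves no payments. The server degrades the model returned to a small contributor, and restores accuracy at a rate just above that contributor's marginal cost. Their main result [KGJ, Theorem 4.2] makes three assertions about this *accuracy shaping* mechanism:

1. It has a unique Nash equilibrium.
2. At equilibrium, each agent contributes the amount $m_i^{\max}$ that unlocks the full model. This is at least what the agent would collect alone.
3. As the margin $\varepsilon$ above marginal cost tends to zero, the mechanism is data-maximizing.

The mechanism is simple, but its analysis is not. KGJ first argue for a general equilibrium existence theorem, by classifying the discontinuities of best responses and applying Kakutani's theorem to growing sets of agents. They then compare best responses with those of an arbitrary competing mechanism, which they differentiate. Finally, they apply the existence theorem on a box lying above the competitor's equilibrium. This raises the question we address:

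> *Can the equilibrium be written down, and its optimality and uniqueness checked directly?*

**Motivating example.** Two hospitals obtain accuracy $\max(0,1-1/x)$ from $x$ units of data, at a cost of $1/16$ per unit. Alone, each collects $4$ units and has utility $1/2$. If they pool $S\ge1$ units, neither will supply more than $16(1/2-1/S)$, since it would then be better off alone. Thus $S\le 16-32/S$, which gives $S\le 8+4\sqrt2$ under any mechanism. We show that this calculation also produces the equilibrium of accuracy shaping.

### 1.1 Contribution and summary of results

- We define a function $g_\varepsilon(S)$ of the total amount of data, whose largest zero gives an explicit equilibrium (Sec. 4.1). The key observation is that *being the largest zero already rules out every upward deviation*. No general existence theorem is needed.
- We bound all competing mechanisms by testing a single deviation. The competitors need not be differentiable or even continuous.
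- We prove uniqueness of the whole equilibrium profile, and convergence to the optimum as $\varepsilon\to0^+$, whenever some agent would collect data alone. The original proof addresses uniqueness only for one agent's response to fixed contributions of the others.
- If no agent would collect data alone, assertions 1 and 3 cannot both hold unless the optimum is zero. The limiting mechanism is still data-maximizing, and we determine exactly when our equilibria converge to the optimum (Sec. 4.2).

The proof of the main theorem is in Appendix A. It uses no result from KGJ.

### 1.2 Related Work

**Accuracy shaping.** The model, the mechanism and the theorem are due to KGJ. Their Remark 4.4 and Example 4.5 contain the scalar equilibrium equation for identical costs, and that remark also points out the zero equilibrium. Bornstein et al. [2023] amend and simplify KGJ's general existence proof and extend the mechanism to nonlinear payoffs. They still obtain the equilibrium from a general existence theorem, and their Theorem 4 does not assert optimality among all mechanisms. Filter et al. [2024] adapt the mechanism to a discrete-time model of causal inference.

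**Participation constraints in data sharing.** The closest precedent for our upper bound is Proposition 5.1 of Huang et al. [2023]. In a model of experiment design, they bound every mechanism by requiring that each agent reach its stand-alone utility under full sharing. They attain the bound with a different mechanism, built around the optimal design. Step 1 of our proof is the same participation argument. Hakim et al. [2026] study another payment-free rule, reciprocal exchange, through supermodularity.

**Aggregative games.** Expressing each action in terms of the total and then solving for the total is a classical method [Selten, 1970; Novshek, 1985]. Cornes and Hartley [2007] use it to simplify the theory of voluntary public good provision. We borrow this viewpoint. In our setting it has the added benefit that one scalar function both bounds all mechanisms and certifies the equilibrium.

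## 2 The Individual Agent

We use the model of KGJ throughout.

### 2.1 Accuracy

Training on $x\ge0$ units of data gives accuracy $a(x)=\max(0,b(x))\in[0,1]$, where $b$ is continuous, non-decreasing and concave, and $a(0)=0$. In particular,

$$a \text{ is concave on } [T,\infty)\text{ whenever } a(T)>0. \tag{1}$$

We assume neither differentiability nor strict concavity.

### 2.2 Stand-alone utility

Agent $i$ pays a known cost $c_i>0$ per unit of data. Working alone, it can obtain

$$v_i:=\max_{x\ge0}\,\{a(x)-c_ix\}=a(m_i^*)-c_im_i^* . \tag{2}$$

The maximum exists because $a$ is continuous and bounded. We take $m_i^*$ to be the smallest maximizer; Appendix C covers the other choices that KGJ allow.

Call agent $i$ **viable** if $m_i^*>0$, or equivalently $v_i>0$. Put $\mu:=\max_i m_i^*$. If some agent is viable, then $a(\mu)>0$.

## 3 Multiple Agents and the Zero Equilibrium

There are $n\ge2$ agents. (With one agent, the constraints below leave nothing to design.) A *mechanism* $\mathcal M:\mathbb R_{\ge0}^n\to[0,1]^n$ maps contributions $\mathbf m$ to accuracies, and gives agent $i$ the utility $[\mathcal M(\mathbf m)]_i-c_im_i$. As in KGJ, *equilibrium* means pure Nash equilibrium.

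**Definition 3.1 (Feasibility and individual rationality).** A mechanism is *feasible* if $[\mathcal M(\mathbf m)]_i\le a(\sum_jm_j)$ for all $i$ and $\mathbf m$. It is *individually rational* (IR) if $[\mathcal M(\mathbf m)]_i\ge a(m_i)$ for all $i$ and $\mathbf m$.

**Definition 3.2 (Data maximization).** A feasible IR mechanism is *data-maximizing* if it has an equilibrium whose total contribution is at least that of every equilibrium of every feasible IR mechanism.

**Remark 3.3 (An unavoidable equilibrium).** If no agent is viable, then $\mathbf 0$ is an equilibrium of every feasible mechanism. Indeed, each agent has utility $0$ there, and a lone contributor of $x$ gets at most $a(x)-c_ix\le0$.

## 4 Accuracy Shaping through One Equation

### 4.1 The mechanism and its equilibrium

For $\varepsilon\ge0$, consider the line

$$\ell_i(x):=a(m_i^*)+(c_i+\varepsilon)(x-m_i^*).$$

Accuracy shaping follows the stand-alone curve up to $m_i^*$, and then follows this line as far as the pooled data permit:

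$$[\mathcal M^\varepsilon(\mathbf m)]_i:=\begin{cases}a(m_i)&\text{if } m_i\le m_i^*,\\[2pt] \min\{\ell_i(m_i),\ a(\sum_jm_j)\}&\text{if } m_i\ge m_i^*.\end{cases} \tag{3}$$

Given the others' contributions, $m_i^{\max}$ is the largest solution $x$ of $\ell_i(x)=a(x+\sum_{j\ne i}m_j)$. Rule (3) is KGJ's equation (13) with the feasibility cap made explicit. Appendix C shows that our conclusions about equilibria also hold without the cap.

KGJ take $\varepsilon$ to be small. We call $\varepsilon\ge0$ **small** if

$$H_\varepsilon:=\sum_j\frac1{c_j+\varepsilon}\ \ge\ \frac1{c_i}\qquad\text{for all } i. \tag{4}$$

Since $n\ge2$, this holds strictly at $\varepsilon=0$, and hence for all $\varepsilon$ near $0$.

Define agent $i$'s **quota** at total $S$ to be the contribution at which $\ell_i$ reaches $a(S)$, and compare the sum of the quotas with $S$:

$$q_i^\varepsilon(S):=m_i^*+\frac{a(S)-a(m_i^*)}{c_i+\varepsilon},\qquad g_\varepsilon(S):=\sum_i q_i^\varepsilon(S)-S. \tag{5}$$

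Thus $g_\varepsilon(S)$ equals $H_\varepsilon a(S)-S$ plus a constant. For $S\ge\mu$ we have $q_i^\varepsilon(S)\ge m_i^*$, so $g_\varepsilon(\mu)\ge0$. Also, $g_\varepsilon$ is continuous and tends to $-\infty$. It therefore has a largest zero $S_\varepsilon\ge\mu$, and

$$g_\varepsilon(S)<0\qquad\text{for all } S>S_\varepsilon. \tag{6}$$

Let $\mathbf m^\varepsilon$ be the profile $m_i^\varepsilon:=q_i^\varepsilon(S_\varepsilon)$. Its total is $S_\varepsilon$, and $m_i^\varepsilon\ge m_i^*$.

**Theorem 4.1 (Data maximization).** *Let $\varepsilon\ge0$ be small.*

*(a) Every equilibrium $\mathbf m$ of every feasible IR mechanism satisfies $m_i\le m_i^0$ for all $i$.*

*(b) $\mathcal M^\varepsilon$ is feasible and IR, and $\mathbf m^\varepsilon$ is an equilibrium at which each agent contributes $m_i^{\max}\ge m_i^*$. Hence $\mathcal M^0=\lim_{\varepsilon\to0^+}\mathcal M^\varepsilon$ is data-maximizing, and the optimal total is $S_0$.*

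*(c) If some agent is viable and $\varepsilon>0$, then $\mathbf m^\varepsilon$ is the only equilibrium of $\mathcal M^\varepsilon$.*

*(d) If some agent is viable, or more generally if $g_0(T)>0$ for some $T\ge\mu$, then $\mathbf m^\varepsilon\to\mathbf m^0$ as $\varepsilon\to0^+$.*

Thus a single viable agent suffices for all three of KGJ's assertions. They also hold when $S_0=0$, since (a) and (b) then make $\mathbf 0$ the only equilibrium.

**Remark 4.2 (Equilibrium utilities).** Agent $i$'s utility at $\mathbf m^\varepsilon$ is $\ell_i(m_i^\varepsilon)-c_im_i^\varepsilon=v_i+\varepsilon(m_i^\varepsilon-m_i^*)$. Since $m_i^\varepsilon\le m_i^0$, this tends to $v_i$, which recovers KGJ's Theorem 4.6.

### 4.2 When no agent is viable

The remaining case is that no agent is viable and $S_0>0$. Here the printed theorem is false. By Remark 3.3, a unique equilibrium would have to be $\mathbf 0$, which is not optimal. No other feasible mechanism avoids this obstacle.

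Parts (a) and (b) of Theorem 4.1 still hold. The next result completes the picture, and justifies KGJ's suggestion in their Remark 4.4 that agents would prefer the productive equilibrium.

**Proposition 4.3 (Equilibrium selection).** *Suppose no agent is viable and $S_0>0$.*

*(a) If $H_0a(T)>T$ for some $T$, then $\mathbf m^\varepsilon\to\mathbf m^0$. For all sufficiently small $\varepsilon>0$, the profile $\mathbf m^\varepsilon$ Pareto dominates every other equilibrium of $\mathcal M^\varepsilon$.*

*(b) Otherwise, $\mathbf m^\varepsilon=\mathbf 0\ne\mathbf m^0$ for every $\varepsilon>0$.*

**Example 4.4 (Both cases occur).** Take $a(x)=\max(0,1-1/x)$ and two agents of cost $c\ge1/4$, so that neither is viable.

For $c=3/8$, we have $g_0(2)>0$ and $S_0=4$. Thus $\mathbf m^\varepsilon\to(2,2)$, while $\mathbf 0$ remains an equilibrium.

For $c=1/2$, we have $g_0(S)=-S$ on $[0,1]$ and $g_0(S)=-(S-2)^2/S$ for $S\ge1$. Thus $\mathbf m^0=(1,1)$. By inequality (7) in Appendix A, the only possible equilibria of a feasible IR mechanism are $(0,0)$ and $(1,1)$. Under $\mathcal M^\varepsilon$ with $\varepsilon>0$, an agent at $(1,1)$ raises its utility from $0$ to $\min\{\varepsilon/2,1/12\}$ by contributing $1/2$. So $\mathcal M^0$ has an equilibrium with total $2$, while every $\mathcal M^\varepsilon$ with $\varepsilon>0$ collects nothing.

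## 5 Discussion

Accuracy shaping is optimal because, in the limit, it holds every agent to exactly its stand-alone utility. With a common accuracy function, these $n$ conditions reduce to one equation in the total amount of data. The proof also separates the roles of the assumptions. Existence of the equilibrium and optimality of $\mathcal M^0$ use only that $a$ is continuous, bounded and non-decreasing. Concavity enters only for uniqueness and for the limit in $\varepsilon$. We have not treated KGJ's separate results on unverifiable costs, where the quotas would depend on private information.

# Appendix

## A Proofs from Section 4.1 (The Mechanism and Its Equilibrium)

We prove the four parts of Theorem 4.1 in order.

**Step 1: the upper bound.** Let $\mathbf m$ be an equilibrium of a feasible IR mechanism, with total $S$. By feasibility, agent $i$ has utility at most $a(S)-c_im_i$. By IR, deviating to $m_i^*$ would give it at least $v_i$. Hence

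$$m_i\le\frac{a(S)-v_i}{c_i}=q_i^0(S),\qquad\text{and, summing over } i,\qquad g_0(S)\ge0. \tag{7}$$

By (6), $S\le S_0$. Since $q_i^0$ is non-decreasing, $m_i\le q_i^0(S_0)=m_i^0$.

**Step 2: the equilibrium.** Feasibility is immediate from (3). For $x\ge m_i^*$, (2) gives

$$\ell_i(x)-c_ix=v_i+\varepsilon(x-m_i^*)\ \ge\ a(x)-c_ix. \tag{8}$$

Both terms of the minimum in (3) are therefore at least $a(m_i)$, which proves IR.

For $t>0$, (6) says that

$$0>g_\varepsilon(S_\varepsilon+t)-g_\varepsilon(S_\varepsilon)=H_\varepsilon\big(a(S_\varepsilon+t)-a(S_\varepsilon)\big)-t.$$

Together with (4), this gives the key inequality

$$a(S_\varepsilon+t)-a(S_\varepsilon)<c_it\qquad\text{for all } i \text{ and all } t>0. \tag{9}$$

At $\mathbf m^\varepsilon$, agent $i$ receives accuracy $\ell_i(m_i^\varepsilon)=a(S_\varepsilon)$ and has utility $v_i+\varepsilon(m_i^\varepsilon-m_i^*)$.

- Lowering its contribution to $x$ gives utility at most $v_i+\varepsilon\max(0,x-m_i^*)$, by (2) and (8). This is no improvement.
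- Raising its contribution by $t$ costs $c_it$. By feasibility and (9), it gains less than that in accuracy.

So $\mathbf m^\varepsilon$ is an equilibrium. Inequality (9) also gives $a(S_\varepsilon+t)<\ell_i(m_i^\varepsilon+t)$ for all $t>0$, so $m_i^\varepsilon=m_i^{\max}$.

**Step 3: uniqueness.** Suppose some agent is viable, so that $a(\mu)>0$. Every quota $q_i^\varepsilon(\mu)$ is positive: it is at least $m_i^*$, and it equals $a(\mu)/(c_i+\varepsilon)$ if $m_i^*=0$. One of these $n\ge2$ quotas equals $\mu$, so $g_\varepsilon(\mu)>0$. By (1), $g_\varepsilon$ is concave on $[\mu,\infty)$. Hence, for every $\varepsilon\ge0$,

$$S_\varepsilon>\mu\qquad\text{and}\qquad g_\varepsilon>0\ \text{ on } [\mu,S_\varepsilon). \tag{10}$$

Now let $\varepsilon>0$, and let $\mathbf m$ be an equilibrium of $\mathcal M^\varepsilon$ with total $S$.

*Everyone meets their quota.* Contributing $m_i^*$ gives utility $v_i$, and contributing less gives less. So $m_i\ge m_i^*$ for all $i$, and $S\ge\mu$. If $m_i<q_i^\varepsilon(S)$, then $\ell_i(m_i)<a(S)$, and by (8) a slight increase in $m_i$ raises utility at rate $\varepsilon$. Thus $m_i\ge q_i^\varepsilon(S)$ for all $i$. Summing gives $g_\varepsilon(S)\le0$, so $S\ge S_\varepsilon$ by (10).

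*The total cannot exceed $S_\varepsilon$.* If $S>S_\varepsilon$, then by (6) some agent has $m_i>q_i^\varepsilon(S)\ge m_i^*$. Let it reduce its contribution by

$$t:=\min\{m_i-q_i^\varepsilon(S),\ S-S_\varepsilon\}>0.$$

Since $\ell_i(m_i-t)\ge a(S)$, it receives the pooled accuracy both before and after the change. As $a(S_\varepsilon)>0$ and $S-t\ge S_\varepsilon$, (1) and (9) bound its loss of accuracy by

$$a(S)-a(S-t)\le a(S_\varepsilon+t)-a(S_\varepsilon)<c_it.$$

The reduction is profitable, a contradiction.

Therefore $S=S_\varepsilon$ and $m_i\ge m_i^\varepsilon$ for all $i$. The two profiles have the same total, so they are equal.

**Step 4: the limit.** If some agent is viable, take $T=\mu$ and use (10). Otherwise take the $T$ in the hypothesis, and note that $g_0(T)=H_0a(T)-T$. In both cases $g_0(T)>0$ and $a(T)>0$. So $T<S_0$, and $g_0>0$ on $[T,S_0)$ by concavity.

Fix $S\in[T,S_0)$. By continuity in $\varepsilon$, we have $g_\varepsilon(S)>0$ for all $\varepsilon$ near $0$, and then $S_\varepsilon>S$ by (6). Steps 1 and 2 give $S_\varepsilon\le S_0$. Hence $S_\varepsilon\to S_0$, and (5) gives $\mathbf m^\varepsilon\to\mathbf m^0$. ∎

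## B Proofs from Section 4.2 (When No Agent Is Viable)

**Proof of Proposition 4.3.** Since every $m_i^*$ is zero, $g_\varepsilon(S)=H_\varepsilon a(S)-S$.

(a) Convergence is Theorem 4.1(d). For sufficiently small $\varepsilon>0$ we then have $H_\varepsilon a(S_\varepsilon)=S_\varepsilon>0$. The argument in Step 3 that the total cannot exceed $S_\varepsilon$ used viability only through $a(S_\varepsilon)>0$, so it applies here. At any equilibrium $\mathbf m$, agent $i$ therefore has utility at most

$$\min\{\varepsilon m_i,\ a(S_\varepsilon)-c_im_i\}.$$

The first term is strictly increasing in $m_i$ and the second is strictly decreasing. They agree at $m_i^\varepsilon$, where they equal the agent's utility at $\mathbf m^\varepsilon$. So every agent weakly prefers $\mathbf m^\varepsilon$, and any agent with $m_i\ne m_i^\varepsilon$ strictly prefers it.

(b) For $\varepsilon>0$ and $S>0$ we have $H_\varepsilon a(S)\le(H_\varepsilon/H_0)S<S$. Hence $S_\varepsilon=0$. ∎

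## C Agreement with the Original Conventions

This appendix checks that our two conventions lose nothing from KGJ's statement.

**The cap.** Write $s_i=\sum_{j\ne i}m_j$. KGJ's printed rule returns $a(m_i)$ up to $m_i^*$, then $\ell_i(m_i)$ up to $m_i^{\max}$, and $a(m_i+s_i)$ afterwards. If the equation for $m_i^{\max}$ has several solutions we take the largest, as their Example 4.5 does.

The continuous function $x\mapsto a(x+s_i)-\ell_i(x)$ is nonnegative at $m_i^*$, zero at $m_i^{\max}$, and negative beyond. So the printed rule is everywhere at least (3), with equality outside $(m_i^*,m_i^{\max})$. If $a(m_i^*+s_i)>0$, this function is concave on $[m_i^*,\infty)$, and the two rules agree for all $m_i$. They can thus differ only when $m_i^*=0=a(s_i)$, and only at profiles where the printed rule is infeasible.

Even so, the conclusions about equilibria carry over to the printed rule.

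- The two deviation bounds in Step 2 hold for it unchanged, so $\mathbf m^\varepsilon$ is an equilibrium.
- For $\varepsilon>0$, its utility is strictly increasing on $(m_i^*,m_i^{\max})$, so no equilibrium contribution lies there. At any of its equilibria, rule (3) therefore gives the same utilities and no better deviations. So each of its equilibria is an equilibrium of (3), and uniqueness and Pareto dominance transfer.
- If no agent is viable and $\varepsilon>0$, then $s_i=0$ gives $m_i^{\max}=0$. So $\mathbf 0$ is an equilibrium of the printed rule too, and the exception in Section 4.2 is not caused by the cap.

**Ties.** KGJ set $m_i^*=0$ when $v_i=0$. When $v_i>0$, they allow any maximizer with $b'(m_i^*)=c_i$. Beyond the first convention, we used minimality of $m_i^*$ only in Step 3, to obtain $m_i\ge m_i^*$ at equilibrium. Under their choice this can be seen as follows.

If $a(m_i^*+s_i)>a(m_i^*)$, then agent $i$ earns more than $v_i$ just above $m_i^*$, so in equilibrium $m_i>m_i^*$. This condition holds for a viable agent whenever $s_i>0$, since $b'(m_i^*)>0$. It holds for a non-viable agent whenever $a(s_i)>0$.

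Let $k$ be viable. Either $m_k>m_k^*$, or its equilibrium utility is $a(m_k)-c_km_k\ge v_k>0$. In both cases $a(m_k)>0$. The condition therefore holds for every $i\ne k$. These agents then contribute positive amounts, so it holds for $k$ as well.
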